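\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{hyperref}

\def\X{\mathbb X}
\def\Y{\mathbb Y}
\def\Z{\mathbb Z}
\def\U{\mathbb U}
\def\V{\mathbb V}
\def\T{\mathbb T}
\def\I{\mathbb I}
\def\A{\mathbb A}
\def\B{\mathbb B}
\def\PP{\mathbb P}
\def\Q{\mathbb Q}
\def\E{\mathbb E}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A regression characterization of the Marchenko--Pastur law]
{A short proof of a regression characterization of the Marchenko--Pastur law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mathbb{X}$ be strictly positive and $\mathbb{Y}$ positive, both bounded, and let them be free. Szpojankowski showed that, apart from degenerate cases, if the conditional expectations of $\mathbb{X}$ and $\mathbb{X}^{-1}$ given $\mathbb{X+Y}$ are multiples of $\mathbb{X+Y}$ and $(\mathbb{X+Y})^{-1}$ respectively, then $\mathbb{X}$ and $\mathbb{Y}$ have Marchenko--Pastur laws. We derive this from the definition of freeness and one Neumann series, without cumulants or subordination theorems.
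\end{abstract}
\maketitle

\section{Introduction}

Many characterizations of probability laws by independence have counterparts in free probability. The classical proofs are often very short, because the exponential function turns a sum of independent variables into a product. The free proofs usually call on non-crossing partitions or on subordination. This note treats a case in which the free proof can be made about as short as the classical one.

Lukacs \cite{Lukacs} proved that for independent, positive, non-degenerate $X$ and $Y$, the quotient $U=X/(X+Y)$ is independent of $V=X+Y$ only when $X$ and $Y$ have gamma laws. It is enough that $\E(U|V)$ and $\E(U^2|V)$ be constant \cite{LahaLukacs}, or that $\E(U|V)$ and $\E(U^{-1}|V)$ be constant \cite{WesolGamma}.

In the free setting one takes $\V=\X+\Y$ and $\U=\V^{-1/2}\X\V^{-1/2}$, and the Marchenko--Pastur law replaces the gamma law. Regressions of orders $1$ and $2$ were treated by Bo\.zejko and Bryc \cite{BoBr}. Regressions of orders $1$ and $-1$, which are our subject, were treated by Szpojankowski \cite{Szp}. His proof expands two sequences of mixed moments in free cumulants, and uses a lemma from \cite{SzpNeg} on the joint cumulants of $\X^{-1}$ and $\X$. The law of $\Y$ is then found from a quadratic equation for the Cauchy transform of $\V$ and the additivity of the $r$-transform. We know of no other published proof. Ejsmont, Franz and Szpojankowski \cite{EFS} simplified several neighbouring results, including that of \cite{BoBr}, by testing the regressions against a resolvent and applying Biane's subordination theorem \cite{Biane}. For orders $1$ and $2$ their method again leads to a quadratic equation for the Cauchy transform of $\V$, from which the two summands are recovered in a separate step. Later work in this direction combines subordination with Boolean cumulants \cite{SzpWes,Swieca}.

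We prove the theorem of \cite{Szp} without any of these expansions, lemmas or quadratic equations, and without Biane's theorem. Like \cite{EFS}, we test against a resolvent. The point is to read the second regression as the statement that $\X^{-1}\Y$ has constant conditional expectation given $\V$. This element is a function of $\X$ times a function of $\Y$, and on such products a suitably normalized resolvent of $\V$ factorizes, just as $e^{zV}$ does classically. The result is one linear equation, which gives the $r$-transforms of $\X$ and $\Y$ together.

The resolvent identity behind the factorization is not new. It comes from Haagerup's proof of the additivity of the $r$-transform \cite{Haagerup}; see also \cite{Lehner} and \cite[Section 2.5]{Tao}. We insert two extra factors in that argument and give it in full. Our contribution is its application to the regression problem.

Section 2 contains the definitions and the factorization. The theorem and its proof are in Section 3.

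\section{Preliminaries}

The standard material recalled here can be found in \cite{NicaSpeicher}. Throughout, $(\mathcal A,\varphi)$ is a $W^*$-probability space: $\mathcal A$ is a von Neumann algebra with unit $\I$, and $\varphi$ is a faithful normal tracial state. Random variables are elements of $\mathcal A$, so they are bounded. \emph{Strictly positive} means positive and invertible in $\mathcal A$.

For self-adjoint $\Z$, let $\mathcal A_\Z$ be the von Neumann algebra generated by $\Z$ and $\I$. An element is \emph{centered} if $\varphi$ vanishes on it. Self-adjoint $\X$ and $\Y$ are \emph{free} if every product of centered elements taken alternately from $\mathcal A_\X$ and $\mathcal A_\Y$ is centered. The conditional expectation $\varphi(\A|\Z)$ of $\A\in\mathcal A$ is the element of $\mathcal A_\Z$ determined by
\begin{equation}\label{cond}
\varphi(\A\B)=\varphi\big(\varphi(\A|\Z)\,\B\big)\qquad\text{for all }\B\in\mathcal A_\Z .
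\end{equation}

The Cauchy transform of $\Z$ is $G_\Z(w)=\varphi\big((w\I-\Z)^{-1}\big)$. The $r$-transform $r_\Z$ is the function, analytic near $0$, defined by
\begin{equation}\label{rdef}
G_\Z\big(r_\Z(z)+1/z\big)=z\qquad\text{for small }z\ne0 .
\end{equation}
It determines $G_\Z$ near infinity, and hence the distribution of $\Z$. Its expansion begins with $r_\Z(0)=\varphi(\Z)$ and $r_\Z'(0)=\Var(\Z)=\varphi(\Z^2)-\varphi(\Z)^2$. For $\lambda,\alpha>0$, the Marchenko--Pastur (free Poisson) distribution $\nu(\lambda,\alpha)$ is the one with $r$-transform $\lambda\alpha/(1-\alpha z)$.

For small $z\neq0$ define the normalized resolvent
\[
\T_\Z=\big((1+zr_\Z(z))\I-z\Z\big)^{-1}\in\mathcal A_\Z .
\]
It tends to $\I$ in norm as $z\to0$, and \eqref{rdef} says that $\varphi(\T_\Z)=1$. By definition $(1+zr_\Z(z))\T_\Z=\I+z\Z\T_\Z$. Applying $\varphi$ to this identity, first as it stands and then after multiplying by $\Z^{-1}$, gives
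\begin{equation}\label{one}
\varphi(\Z\T_\Z)=r_\Z(z),\qquad
\varphi(\T_\Z\Z^{-1})=\frac{\varphi(\Z^{-1})+z}{1+zr_\Z(z)},
\end{equation}
where the second formula requires $\Z$ to be invertible.

\begin{lemma}\label{fact}
Let $\X,\Y\in\mathcal A$ be self-adjoint and free. Put $r=r_\X+r_\Y$ and
\[
\T=\big((1+zr(z))\I-z(\X+\Y)\big)^{-1}.
\]
Then for small $z\ne0$, and all $\PP\in\mathcal A_\X$ and $\Q\in\mathcal A_\Y$,
\begin{equation}\label{two}
\varphi(\Q\,\T\,\PP)=\varphi(\Q\,\T_\Y)\,\varphi(\T_\X\,\PP).
\end{equation}
\end{lemma}

\begin{proof}
The elements $\A=\T_\X-\I\in\mathcal A_\X$ and $\B=\T_\Y-\I\in\mathcal A_\Y$ are centered, and have norm less than $1$ for small $z$. Since $\T^{-1}=\T_\X^{-1}+\T_\Y^{-1}-\I$, we have
\[
\T_\X\T^{-1}\T_\Y=\T_\Y+\T_\X-\T_\X\T_\Y=\I-\A\B .
\]
Hence $\T=\T_\Y(\I-\A\B)^{-1}\T_\X$, and
\[
\varphi(\Q\,\T\,\PP)=\sum_{n\ge0}\varphi\big((\Q\T_\Y)(\A\B)^n(\T_\X\PP)\big).
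\]
Write each of $\Q\T_\Y\in\mathcal A_\Y$ and $\T_\X\PP\in\mathcal A_\X$ as a scalar plus a centered element, and expand. Every resulting product is a multiple of an alternating product of centered elements, except the product of the two scalars when $n=0$. By freeness only this one contributes, and it is the right side of \eqref{two}.
\end{proof}

\section{Main Result}

The following is Theorem 3.1 of \cite{Szp}. The parameters given there are undefined when $cd=1$, so we describe that degenerate case separately.

\begin{theorem}\label{main}
Let $\X$ and $\Y$ be free random variables in a $W^*$-probability space $(\mathcal A,\varphi)$, with $\X$ strictly positive and $\Y$ positive. Put $\V=\X+\Y$, and suppose that for some real $c$ and $d$
\begin{equation}\label{reg}
\varphi(\X|\V)=c\,\V,\qquad \varphi(\X^{-1}|\V)=d\,\V^{-1}.
\end{equation}
Then $cd\ge1$. If $cd=1$, then either $\Y=0$ or both $\X$ and $\Y$ are multiples of $\I$. If $cd>1$, then $\X$ has distribution $\nu(c\lambda,\alpha)$ and $\Y$ has distribution $\nu((1-c)\lambda,\alpha)$, where
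\[
\lambda=\frac{d-1}{cd-1},\qquad \alpha=\frac{cd-1}{C_1(1-c)},\qquad C_1=\varphi(\X^{-1})>0 .
\]
\end{theorem}

\begin{proof}
If $\Y=0$, then $c=d=1$. So assume $\Y\neq0$; then $c=\varphi(\X)/\varphi(\V)\in(0,1)$. Take $r$ and $\T$ as in Lemma \ref{fact}, and note that $\T\in\mathcal A_\V$. By \eqref{two} and \eqref{one},
\[
\varphi(\T)=1,\qquad \varphi(\T\X)=r_\X(z),\qquad \varphi(\Y\T)=r_\Y(z).
\]

Test the first regression against $\T$, using \eqref{cond} and traciality. This gives $\varphi(\T\X)=c\,\varphi(\T\X)+c\,\varphi(\Y\T)$, that is,
\begin{equation}\label{split}
r_\X=c\,r,\qquad r_\Y=(1-c)\,r .
\end{equation}

Test the second regression against $\V\T$. This gives $\varphi(\V\T\X^{-1})=d\,\varphi(\T)=d$, while $\varphi(\X\T\X^{-1})=\varphi(\T)=1$ by traciality. Subtracting, and using \eqref{two} and \eqref{one} again, we obtain
\[
d-1=\varphi(\Y\T\X^{-1})=r_\Y(z)\,\frac{C_1+z}{1+zr_\X(z)} .
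\]
By \eqref{split} this is the linear equation $(d-1)(1+czr(z))=(1-c)(C_1+z)\,r(z)$. Its solution is
\begin{equation}\label{sol}
r(z)=\frac{d-1}{C_1(1-c)-(cd-1)z}=\frac{\varphi(\V)}{1-\alpha z},
\end{equation}
where $\alpha$ is given by the formula in the statement and we used $r(0)=\varphi(\V)$.

It remains to check the sign of $\alpha$, which is the sign of $cd-1$. By \eqref{split} and \eqref{sol},
\[
\Var(\X)=c\,\alpha\,\varphi(\V),\qquad \Var(\Y)=(1-c)\,\alpha\,\varphi(\V),
\]
so $\alpha\ge0$. If $\alpha=0$, both variances vanish, and $\X,\Y$ are multiples of $\I$ because $\varphi$ is faithful. If $\alpha>0$, then \eqref{sol} at $z=0$ gives $\lambda\alpha=\varphi(\V)>0$, and \eqref{split} exhibits $r_\X$ and $r_\Y$ as the $r$-transforms of $\nu(c\lambda,\alpha)$ and $\nu((1-c)\lambda,\alpha)$.
\end{proof}

\begin{remark}
The argument imitates the familiar classical one by Laplace transforms. There the role of $\T_\X$ is played by $e^{zX}/\E e^{zX}$, the role of $r_\X$ by the derivative of $\log\E e^{zX}$, and \eqref{two} is just independence. In the free case, \eqref{two} with $\Q=\I$ is the subordination formula of \cite{Biane} in a neighbourhood of infinity. The choice $\Q=\Y$, $\PP=\X^{-1}$ is what lets us work with the $r$-transforms from the start, so that no Cauchy transform has to be computed or inverted.
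\end{remark}

\begin{thebibliography}{99}

\bibitem{Biane}
P. Biane, \emph{Processes with free increments}, Math. Z. \textbf{227} (1998), 143--174.

\bibitem{BoBr}
M. Bo\.zejko and W. Bryc, \emph{On a class of free L\'evy laws related to a regression problem}, J. Funct. Anal. \textbf{236} (2006), 59--77.

\bibitem{EFS}
W. Ejsmont, U. Franz and K. Szpojankowski, \emph{Convolution, subordination and characterization problems in noncommutative probability}, Indiana Univ. Math. J. \textbf{66} (2017); arXiv:1504.04736.

\bibitem{Haagerup}
U. Haagerup, \emph{On Voiculescu's $R$- and $S$-transforms for free non-commuting random variables}, in: Free Probability Theory, Fields Inst. Commun. \textbf{12}, Amer. Math. Soc., 1997, 127--148.

\bibitem{LahaLukacs}
R. G. Laha and E. Lukacs, \emph{On a problem connected with quadratic regression}, Biometrika \textbf{47} (1960), 335--343.

\bibitem{Lehner}
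F. Lehner, \emph{On the computation of spectra in free probability}, J. Funct. Anal. \textbf{183} (2001); arXiv:math/0008084.

\bibitem{Lukacs}
E. Lukacs, \emph{A characterization of the gamma distribution}, Ann. Math. Statist. \textbf{26} (1955), 319--324.

\bibitem{NicaSpeicher}
A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, London Math. Soc. Lecture Note Ser. \textbf{335}, Cambridge Univ. Press, 2006.

\bibitem{Swieca}
M. \'Swieca, \emph{The Matsumoto--Yor property in free probability via subordination and Boolean cumulants}, arXiv:2109.12545.

\bibitem{SzpNeg}
K. Szpojankowski, \emph{Dual Lukacs regressions of negative orders for non-commutative variables}, arXiv:1307.7874.

\bibitem{Szp}
K. Szpojankowski, \emph{A constant regression characterization of the Marchenko--Pastur law}, Probab. Math. Statist. \textbf{36} (2016); arXiv:1503.00917.

\bibitem{SzpWes}
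K. Szpojankowski and J. Weso\l{}owski, \emph{Conditional expectations through Boolean cumulants and subordination -- towards a better understanding of the Lukacs property in free probability}, arXiv:1907.10872.

\bibitem{Tao}
T. Tao, \emph{Topics in Random Matrix Theory}, Grad. Stud. Math. \textbf{132}, Amer. Math. Soc., 2012.

\bibitem{WesolGamma}
J. Weso\l{}owski, \emph{A constant regression characterization of the gamma law}, Adv. in Appl. Probab. \textbf{22} (1990), 488--490.

\end{thebibliography}
\end{document}
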